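# Out of Sorts: Beyond Two Electrons, Analytic Sortlets Are Exact in Just Four Spin Sectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The sortlet is an $O(N\log N)$ substitute for the determinant in fermionic neural wavefunctions. It can represent a ground state exactly if its backbone may be discontinuous, but the networks used in practice are real-analytic away from particle collisions. We determine when finite sums of sortlets with such backbones can be exact. For $N\ge3$ electrons with $N_\uparrow\ge N_\downarrow$, the answer depends only on $(N_\uparrow,N_\downarrow)$. In the sectors $(2,1)$, $(3,0)$, $(2,2)$ and $(3,3)$, every real molecular eigenfunction is such a sum. In every other sector, no such sum agrees with any eigenfunction on a set of positive measure, and backbones that are $C^\infty$ across collisions cannot be exact either. We also find the best approximation rate in these other sectors when $N_\downarrow\ge2$. On a fixed bounded, connected, permutation-invariant region away from collisions, the optimal $L^2$ error with $K$ sortlets of total analytic norm $W$ is $\exp(-\Theta(\log K\log W))$, for large $W$ and $K\ge\log W$.

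## 1 Introduction

### 1.1 Overview

Variational quantum Monte Carlo minimizes the energy over a family of antisymmetric trial functions. Neural versions of the method feed a permutation-equivariant network, the *backbone*, into a determinant. Richter-Powell, Thiede, Aspuru-Guzik and Duvenaud [1] proposed a cheaper last step. Their *sortlet* sorts one number per electron, multiplies the cyclically consecutive differences, and attaches the sign of the sorting permutation.

They show that one sortlet with a discontinuous backbone can equal the ground state. They also observe that one continuous sortlet has too many nodal domains, and propose to compensate with a sum of $K=O(N)$ sortlets. Later results give reason for optimism. With Vandermonde factors, $3N+1$ continuous terms are exact [2], and a single complex term is dense in the energy norm [3].

We ask whether the exact representation of [1] can be achieved with regular backbones, if any finite number of terms is allowed.

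### 1.2 Our Contribution

Throughout, $N\ge3$ and $N_\uparrow\ge N_\downarrow$. Call a spin sector **exceptional** if
$$(N_\uparrow,N_\downarrow)\in\{(2,1),\,(3,0),\,(2,2),\,(3,3)\},$$
and **obstructed** otherwise. The obstructed sectors are $(3,1)$, $(3,2)$ and all those with $N_\uparrow\ge4$.

* **Classification (Theorem 1).** Suppose the backbones are analytic away from collisions. In an exceptional sector, 156 sortlets represent any real eigenfunction. In an obstructed sector, no finite number represents any eigenfunction, even locally.
* **Smooth backbones (Theorem 2).** Exactness in an obstructed sector also fails if the backbones are $C^\infty$ near one configuration where all electrons of equal spin coincide. This covers the smoothness assumption of [1].
* **The optimal rate (Theorem 3).** In an obstructed sector, at fixed analytic norm, the error decays at best like a power of $K$. For $N_\downarrow\ge2$ we determine the exponent up to constant factors, on bounded regions away from collisions.

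The obstruction holds for networks of every size. It even applies to non-interacting electrons, for which one determinant is exact. Section 4 compares the classification with the energies reported in [1].

### 1.3 Why would the spin sector matter?

Freeze the outcome of every sort. The ansatz becomes an ordinary analytic formula. If this formula equals an eigenfunction on a small open set, it does so everywhere, including where the frozen orderings are wrong. The frozen formula must therefore be antisymmetric without any help from sorting.

However, each backbone output enters only two differences, so it appears only through the powers $1,a,a^2$. Four fermions of equal spin cannot occupy three orbitals, so the antisymmetric part of the formula vanishes. Reflections of a square and a pentagon exclude two further sectors.

## 2 Sortlet Expansions

### 2.1 Wavefunctions

The group $G=S_{N_\uparrow}\times S_{N_\downarrow}$ permutes electrons of equal spin. It acts on configurations $r\in\mathbb R^{3N}$ and on vectors $a\in\mathbb R^N$. The words invariant, equivariant and antisymmetric refer to $G$. On either space, put
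$$\mathcal Af=\frac1{|G|}\sum_{\tau\in G}\operatorname{sgn}(\tau)\,f\circ\tau .$$

Let $\Omega$ consist of the configurations in which no two electrons coincide and none lies at a nucleus or at the origin. Its complement is a finite union of affine subspaces of codimension three, so $\Omega$ is open and connected.

A **target** is a nonzero, real, continuous, antisymmetric function on $\mathbb R^{3N}$ that is analytic on $\Omega$. An **eigenfunction** means a nonzero real antisymmetric $H^2$ solution of $\hat H\Psi=E\Psi$, where $\hat H=-\frac12\nabla^2+V$ is the Born–Oppenheimer Coulomb Hamiltonian. Eigenfunctions are continuous [4], and are analytic on $\Omega$ by elliptic regularity. They are therefore targets.

### 2.2 The ansatz and its branches

For $\pi\in S_N$, with the convention $\pi(N+1)=\pi(1)$, define
$$P_\pi(a)=\operatorname{sgn}(\pi)\prod_{i=1}^N\big(a_{\pi(i+1)}-a_{\pi(i)}\big).$$
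The sortlet is $S(a)=P_\pi(a)$, where $a_{\pi(1)}\le\dots\le a_{\pi(N)}$. As in [1], both spins are sorted together and the product closes into a cycle. The function $S$ vanishes at ties, is locally Lipschitz, and satisfies $S(ca)=c^NS(a)$ for $c\ge0$.

An **expansion** is a finite sum
$$\Phi(r)=\sum_{k=1}^K g_k(r)\,S\big(\alpha^k(r)\big),\tag{1}$$
with real invariant coefficients $g_k$ and equivariant backbones $\alpha^k$ taking values in $\mathbb R^N$. It is **analytic** if all $g_k$ and $\alpha^k$ are analytic on $\Omega$.

In [1], $g_k$ is a Jastrow factor times an exponential envelope, and both are analytic on $\Omega$. So are networks built from coordinates, distances, affine maps, $\tanh$ and softmax, such as FermiNet [5] and the PsiFormer [6].

A **branch** of (1) is one of the $(N!)^K$ functions
$$F=\sum_{k=1}^K g_k\,P_{\pi_k}(\alpha^k)$$
obtained by fixing the permutations. At every point, $\Phi$ agrees with some branch.

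## 3 What Sortlets Can Represent

### 3.1 Two properties of the sortlet

**Proposition 1.** *In an obstructed sector, $\mathcal AP_\pi=0$ for every $\pi\in S_N$. Hence $\mathcal AF=0$ for every branch $F$.*

*Proof.* Suppose $N_\uparrow\ge4$. Every monomial of $P_\pi$ has its exponents in $\{0,1,2\}$, so two spin-up variables have the same exponent. Their transposition fixes the monomial, which is therefore killed by $\mathcal A$.

For the other two sectors, label the vertices of a regular $N$-gon by $\pi(1),\dots,\pi(N)$ in order. A reflection induces a permutation $\tau$ of the labels. It reverses every edge, so $P_\pi\circ\tau=(-1)^NP_\pi$.

* In sector $(3,1)$, reflect the square in the diagonal through the spin-down vertex. Then $\tau\in G$ is odd and $P_\pi\circ\tau=P_\pi$.
* In sector $(3,2)$, take the reflection of the pentagon that exchanges the spin-down vertices. Then $\tau\in G$ is even and $P_\pi\circ\tau=-P_\pi$.

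Since $\mathcal A(f\circ\tau)=\operatorname{sgn}(\tau)\mathcal Af$, both cases give $\mathcal AP_\pi=0$. Finally, equivariance gives $\mathcal AF=\sum_kg_k\,(\mathcal AP_{\pi_k})(\alpha^k)=0$. ∎

In the exceptional sectors, a few sortlets combine into the spin-factorized Vandermonde product
$$\Delta(z)=\prod_{i<j\text{ of equal spin}}(z_j-z_i).$$
To show this, let $L$ be the sortlet without its closing factor. For $a\in\mathbb R^n$ sorted by $\pi$,
$$L(a)=\operatorname{sgn}(\pi)\prod_{i<n}\big(a_{\pi(i+1)}-a_{\pi(i)}\big).$$
Write $\operatorname{ran}a=\max a-\min a$ and $\operatorname{mid}a=\frac12(\max a+\min a)$. Split $z=(a,b)$ by spin and set
$$R_0(a,b)=L(a)L(b),\qquad R_1(a,b)=(\operatorname{ran}a)(\operatorname{ran}b)\,R_0(a,b).$$
Reversing $n$ objects has sign $(-1)^{\lfloor n/2\rfloor}$. Thus, for real $s$ and $t>0$,
$$R_0(sa,tb)=\lambda(s)\,t^{N_\downarrow-1}R_0(a,b),\qquad \lambda(s)=|s|^{N_\uparrow-1}(\operatorname{sgn}s)^{\lfloor N_\uparrow/2\rfloor}.\tag{2}$$

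**Proposition 2.** *Let $N_\downarrow\ge1$. On $[-1,1]^N$, each of $R_0$ and $R_1$ is a linear combination, with constant coefficients, of at most six functions $S(sa,tb+T)$, where $s,t,T$ are scalar constants.*

*Proof.* If $\max a<T+\min b$, the sort places $a$ before $b+T$. Therefore
$$\begin{aligned}S(a,b+T)&=R_0(a,b)\,(T+\min b-\max a)(\min a-T-\max b)\\&=R_0(a,b)\Big[\tfrac14(\operatorname{ran}a+\operatorname{ran}b)^2-(T+\operatorname{mid}b-\operatorname{mid}a)^2\Big].\end{aligned}$$
The second difference over $T=3,4,5$ is $-2R_0$.

For $R_1$, take $T=6$, $s\in\{-1,1,3\}$ and $t\in\{1,2\}$. By (2),
$$\frac{S(sa,tb+6)}{\lambda(s)\,t^{N_\downarrow-1}}=R_0(a,b)\Big[\tfrac14(|s|\operatorname{ran}a+t\operatorname{ran}b)^2-(6+t\operatorname{mid}b-s\operatorname{mid}a)^2\Big].$$
Subtract the value at $t=1$ from the value at $t=2$. The bracket becomes $\frac12|s|(\operatorname{ran}a)(\operatorname{ran}b)$ plus an affine function of $s$. The second difference over $s=-1,1,3$ then leaves $R_1$. ∎

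We have $\Delta=R_0$ in sectors $(2,1)$ and $(2,2)$, $\Delta=R_1$ in sector $(3,3)$, and $\Delta=-S$ in sector $(3,0)$.

### 3.2 The classification

**Theorem 1.** *Let $\Psi$ be a target.*

*(a) In an exceptional sector, $\Psi=\sum_{k=1}^{K}S(\alpha^k)$ with $K\le156$, for equivariant backbones that are continuous on $\mathbb R^{3N}$ and analytic on $\Omega$.*

*(b) In an obstructed sector, the set $\{\Phi=\Psi\}$ has measure zero for every analytic expansion $\Phi$.*

To obtain (a) in the precise form of [1], first divide $\Psi$ by the Jastrow factor and a common envelope.

*Proof of (b).* Suppose the set has positive measure. There are finitely many branches, so one branch $F$ equals $\Psi$ on a set of positive measure. Both functions are analytic on the connected set $\Omega$, so $F=\Psi$ throughout $\Omega$. Proposition 1 gives $\Psi=\mathcal A\Psi=\mathcal AF=0$, a contradiction.

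*Proof of (a).* We adapt the projection argument of [2, 7]. Choose $v_1,\dots,v_{13}\in\mathbb R^3$ with every three linearly independent. By compactness, there is $\eta>0$ such that each unit vector $u$ has $|v_l\cdot u|<\eta$ for at most two indices $l$. Choose $\kappa$ with $\tanh(\kappa\eta)\ge\frac34$, and define equivariant maps $z^l$ into $[-1,1]^N$ by
$$z^l_i(r)=\frac12\sum_{\substack{j\ne i\\\text{equal spin}}}\tanh(\kappa\,v_l\cdot u_{ij}),\qquad u_{ij}=\frac{r_i-r_j}{|r_i-r_j|}.$$
These maps are analytic off the set $Z$ of equal-spin collisions.

There are at most six equal-spin pairs. So for each $r\notin Z$, some $l$ has $|v_l\cdot u_{ij}|\ge\eta$ for all of them. For this $l$, the entry $z_i^l$ lies within $\frac14$ of $\frac12\sum_j\operatorname{sgn}(v_l\cdot u_{ij})$. Within one spin, the latter numbers are spaced one apart. Hence $|\Delta(z^l)|\ge2^{-6}$, and off $Z$ we can write
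$$\Psi=\sum_{l=1}^{13}h_l\,\Delta(z^l),\qquad h_l=\frac{\Psi\,\Delta(z^l)}{\sum_m\Delta(z^m)^2}.$$
Each $h_l$ is invariant, analytic on $\Omega$, and bounded by a multiple of $|\Psi|$. Since $\Psi$ vanishes on $Z$, the function $h_l$ extends continuously by zero.

By Proposition 2, $\Psi$ is a sum of at most 78 terms $hS(\beta)$. Here $h$ is a constant multiple of some $h_l$, and $\beta$ is bounded, equivariant and analytic off $Z$.

It remains to absorb $h$ into the backbone. There is an equivariant $\beta'$ with $S(\beta')=-S(\beta)$: take $-\beta$ when $N=3$ or $6$, and exchange the two spin-up components in sector $(2,2)$. Put
$$w=\prod_{i<j\text{ of equal spin}}|r_i-r_j|^2,\qquad h_\pm=\tfrac12\big(\sqrt{h^2+w}\pm h\big).$$
Then
$$hS(\beta)=S\big(h_+^{1/N}\beta\big)+S\big(h_-^{1/N}\beta'\big).$$
The functions $h_\pm$ are positive off $Z$ and tend to zero at $Z$. The new backbones are therefore analytic on $\Omega$ and continuous everywhere. ∎

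**Remark: What about the zero-variance principle?** A nonzero antisymmetric $H^2$ function whose local energy has zero variance is an eigenfunction. In an obstructed sector, every nonzero analytic expansion in $H^2$ therefore has strictly positive variance.

### 3.3 Smooth backbones

Smooth functions have no identity theorem. But at a configuration fixed by $G$, antisymmetrization acts on Taylor polynomials, and Proposition 1 applies again.

**Theorem 2.** *Let $\Psi$ be an eigenfunction in an obstructed sector, and let $r^*$ be fixed by $G$. Let $\Phi$ be an expansion whose coefficients and backbones are $C^\infty$ near $r^*$, and let $J$ be real and continuous. Then $e^J\Phi$ does not equal $\Psi$ on any neighbourhood of $r^*$.*

The factor $e^J$ allows arbitrary Jastrow cusps. The proof is in Appendix A.1.

### 3.4 How close can an expansion get?

Fix a nonempty, bounded, connected, invariant open set $X$ with $\overline X\subset\Omega$. Every compact subset of $\Omega$ lies in such a set. Let $X_\delta$ be its $\delta$-neighbourhood in $\mathbb C^{3N}$.

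Write $\|f\|_\delta$ for the supremum of the modulus of the holomorphic extension of $f$ to $X_\delta$, or $\infty$ if there is no extension. For vectors, take the largest component. Fix $\delta$ small enough that $\|\Psi\|_\delta<\infty$.

The **weight** of (1) is its total analytic norm,
$$\sum_{k=1}^K\|g_k\|_\delta\,\|\alpha^k\|_\delta^N .$$
It is unchanged when a positive constant is moved between a backbone and its coefficient. It places no limit on the number of network parameters. Define
$$\varepsilon(K,W)=\inf\big\{\|\Psi-\Phi\|_{L^2(X)}:\ \Phi\text{ has at most }K\text{ terms and weight at most }W\big\}.$$

**Theorem 3.** *Let $\Psi$ be a target in an obstructed sector. There are positive constants $c,C,K_0,W_0$, depending on the sector, $\Psi$, $X$ and $\delta$, such that the following hold for $W\ge W_0$.*

*(a) For all $K\ge1$,*
$$\varepsilon(K,W)\ge(K\log W)^{-C\log W}.$$

*(b) If $N_\downarrow\ge2$ and $K\ge K_0$, then*
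$$\varepsilon(K,W)\le K^{-c\log W}.$$

*In particular, if $N_\downarrow\ge2$ and $K\ge\log W$, then $\log(1/\varepsilon(K,W))=\Theta(\log K\,\log W)$.*

The proofs are in Appendices A.2 and A.3. Part (b) uses general invariant coefficients $g_k$. In an exceptional sector, by contrast, Theorem 1(a) gives zero error at finite $K$ and $W$ once $\delta$ is small enough.

**Corollary.** *In an obstructed sector, suppose the ground-state energy $E_0$ is an isolated eigenvalue of finite multiplicity, with spectral gap $\Gamma$. There are constants $C,W_0$, depending on the system, $X$ and $\delta$, such that every $L^2$-normalized expansion $\Phi\in H^1$ with $K$ terms and weight at most $W$, where $W\ge W_0$, satisfies*
$$\langle\Phi,\hat H\Phi\rangle-E_0\ge\tfrac12\Gamma\,(K\log W)^{-2C\log W}.$$

*Proof.* Shrinking $\delta$ only lowers weights, so assume $\|\Psi\|_\delta<\infty$ for all ground states. The constants in Appendix A.2 depend on $\Psi$ only through an upper bound for $\|\Psi\|_\delta$ and a lower bound for $|\Psi|$ on one ball. By compactness, they can be chosen uniformly over normalized real ground states.

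Let $\Pi$ be the projection onto the ground space. The energy error is at least
$$\Gamma\big(1-\|\Pi\Phi\|_2^2\big)\ge\Gamma\big(1-\|\Pi\Phi\|_2\big)=\tfrac12\Gamma\min_\Psi\|\Phi-\Psi\|_2^2,$$
where $\Psi$ ranges over those states. Apply Theorem 3(a). ∎

## 4 Comparison with the Reported Experiments

The table gives the errors implied by the energies in [1], together with the standard ground-state spin sectors. We read each parenthesized digit there as an uncertain last digit. The reference is the experimental energy listed in [1], except for CH₄, where it is the FermiNet energy.

| System | $N$ | $(N_\uparrow,N_\downarrow)$ | Sector | Error (mHa) |
|---|---|---|---|---|
| Li | 3 | (2,1) | exceptional | 0.2 |
| LiH | 4 | (2,2) | exceptional | 0.2 |
| Be | 4 | (2,2) | exceptional | 0.2 |
| Li₂ | 6 | (3,3) | exceptional | 0.2 |
| B | 5 | (3,2) | obstructed | 1.2 |
| C | 6 | (4,2) | obstructed | 14 |
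| N | 7 | (5,2) | obstructed | 571 |
| CH₄ | 10 | (5,5) | obstructed | 313 |

The four most accurate systems are precisely the exceptional ones. Electron count alone does not give this split: Li₂ has more electrons than boron, and as many as carbon.

This agreement does not establish the cause of the errors. Our bounds do not predict their sizes, boron still reaches chemical accuracy, and Theorem 1(a) allows more general backbones than the network used in [1].

## 5 Comparison with Other Pairwise Layers

One could try to repair the sortlet by multiplying more differences. Let
$$D=\binom{N_\uparrow}2+\binom{N_\downarrow}2\ge\frac{N(N-2)}4$$
be the number of factors in $\Delta$.

**Proposition 3.** *In any sector, replace $S$ by a layer that is a polynomial on each set $\{a_{\pi(1)}\le\dots\le a_{\pi(N)}\}$. Suppose each of these polynomials has total degree less than $D$, or degree at most $N_\uparrow-2$ in every variable. Then the conclusions of Theorems 1(b) and 2 hold for this layer. With the degree-$D$ layer $\Delta$, on the other hand, every target is an analytic expansion on $\Omega$ with $2D+1$ terms.*

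*Proof.* An antisymmetric polynomial is divisible by $\Delta$, so $\mathcal A$ kills every polynomial of degree less than $D$. Under the second hypothesis, each monomial has two equal spin-up exponents. In either case $\mathcal AF=0$ for every branch. The two proofs use nothing else about the polynomials.

The last claim is the construction of [2, 7]. Take $2D+1$ directions $v_l$, every three independent, and put $\Delta_l=\Delta(v_l\cdot r_1,\dots,v_l\cdot r_N)$. Each pair of electrons ties in at most two directions, so the $\Delta_l$ have no common zero in $\Omega$. Use the coefficients $\Psi\Delta_l/\sum_m\Delta_m^2$. ∎

Thus a product of differences that permits exact analytic expansions needs as many factors as the Vandermonde product. Including all differences within $w$ ranks fails once $N_\uparrow\ge2w+2$. For $N_\uparrow\ge4$, it also does not help to sort the spins separately or to drop the closing factor. These are bounds on the number of factors and not on running time, since $\Delta$ can be evaluated in $O(N\log^2N)$ arithmetic operations (see [2]).

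## 6 Related Work

Discontinuous representations based on sorting appear in [5, 8] and, for sortlets, in [1]. Chen and Lu [7] and Ye et al. [2] obtained continuous representations from projected Vandermonde products, and Fu [9] developed a related universal architecture. Our decomposition into such products comes from [2, 7]. The new step in Theorem 1(a) is their exact recovery from sortlets.

Dym, Lu and Mizrachi [10] obtain approximation rates by applying a general network after sorting, which falls outside the form (1). Carleo and Rossi [3] prove Sobolev density with one or two fixed complex determinants. Neither work addresses exactness or rates for sortlets.

The closest lower bound is the nodal argument of [1], which concerns a single term. Huang, Landsberg and Lu [11] show that generic antisymmetric polynomials of high degree need exponentially many polynomial backflow determinants. Zweig and Bruna [12] separate Slater and Jastrow expansions using a specially constructed target. For analytic sortlets in an obstructed sector, Theorem 1(b) excludes every finite number of terms for every target.

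Several of our tools are borrowed. Freezing comparisons is the generic-path idea from algebraic computation trees [13]. Harmonic leading terms of Coulomb wavefunctions are studied in [14], and Appendix A.1 relies on Garrigue's unique continuation theorem [15]. The Fourier representation by truncated powers in Appendix A.3 follows Klusowski and Barron [16] and Xu [17].

## Appendix A: Deferred Proofs

The positive constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 2

We use [15, Corollary 1.2]. It concerns many-body Schrödinger operators whose one-body and pair potentials lie in $L^p_{\rm loc}(\mathbb R^3)$ for some $p>2$, which includes Coulomb potentials. It states that an $H^2_{\rm loc}$ solution is zero if $\int_{|r-r^*|<\rho}|\Psi|^2=O(\rho^M)$ as $\rho\to0$ for every $M$.

Translate $r^*$ to $0$, which commutes with the action of $G$. Let $B_t$ be the ball of radius $t$ about $0$, and put $m(\rho)=\|\Psi(\rho\,\cdot)\|_{L^2(B_1)}$.

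**Step 1: a harmonic limit.** By the cited result, the sequence $2^{kM}m(2^{-k})$ is unbounded for some integer $M\ge0$. Its record values give dyadic scales $\rho_j\to0$ with
$$m(\rho_j)\ge\rho_j^M,\qquad m(2\rho_j)\le2^Mm(\rho_j).$$
The functions $u_j=\Psi(\rho_j\,\cdot)/m(\rho_j)$ have norm one in $L^2(B_1)$ and are bounded in $L^2(B_2)$. They solve
$$\nabla^2u_j=V_ju_j,\qquad V_j(x)=2\rho_j^2\big(V(\rho_jx)-E\big).$$
Hardy's inequality gives $\int|V_j|f^2\le C\rho_j\|f\|_{H^1}^2$.

Take $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$. Testing the equation against $\chi^2u_j$ yields
$$\int|\nabla(\chi u_j)|^2=\int|\nabla\chi|^2u_j^2-\int V_j(\chi u_j)^2 .$$
Hence $\chi u_j$ is bounded in $H^1$. By Rellich's theorem, a subsequence of $u_j$ converges in $L^2(B_1)$ to an antisymmetric function $u$ of norm one. The bound on $V_j$ also gives $V_ju_j\to0$ in distributions on $B_1$. So $u$ is harmonic, and therefore analytic.

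**Step 2: one branch.** Suppose $\Psi=e^J\Phi$ near $0$. After passing to a subsequence, there are a single branch $F$ and sets $Y_j\subset B_1$ with $|Y_j|\ge|B_1|/(N!)^K$ such that $\Psi=e^JF$ on $\rho_jY_j$.

Let $Q$ be the Taylor polynomial of $F$ at $0$ of degree $M$. Since $\mathcal AF=0$, we have $\mathcal AQ=0$. Put $Q_j=Q(\rho_j\,\cdot)/m(\rho_j)$. The rescaled Taylor remainder is $O(\rho_j^{M+1})/m(\rho_j)=O(\rho_j)$, so
$$\|Q_j-e^{-J(0)}u\|_{L^2(Y_j)}\to0.\tag{3}$$

**Step 3: the contradiction.** Let $f\in L^2(B_1)$ be analytic and nonzero. Then $|\{|f|<t\}|\to0$ as $t\to0$, so
$$\liminf_j\|f\|_{L^2(Y_j)}>0.\tag{4}$$

The $Q_j$ are bounded in the space of polynomials of degree at most $M$. Otherwise, by (3), a subsequence of their normalizations would converge to a nonzero polynomial violating (4).

Pass to a subsequence with $Q_j\to Q_\infty$. By (3) and (4), $Q_\infty=e^{-J(0)}u$. But $\mathcal AQ_\infty=0$, while $\mathcal Au=u\ne0$. ∎

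### A.2 Proof of Theorem 3(a)

We begin with a standard estimate, keeping track of the length of the interval.

**Lemma.** *Let $0<d\le1$, and let $U\subset\mathbb C$ be the $d$-neighbourhood of $[-1,1]$. Let $f\not\equiv0$ be holomorphic on $U$ with $|f|\le1$. For every interval $I'\subset[-1,1]$ of length $0<\ell\le d/4$,*
$$\log\frac1{\sup_{I'}|f|}\le C_d\,\log\frac1\ell\;\log\frac1{\sup_{[-1,1]}|f|}.$$

*Proof.* Let $M(\rho)$ be the supremum of $|f|$ on the disc of radius $\rho$ about the midpoint of $I'$. Apply the two-constants theorem in the disc of radius $2\ell$ slit along $I'$. It gives $M(\ell)\le(\sup_{I'}|f|)^\theta$, where $\theta>0$ is absolute by scaling. Hadamard's three-circles theorem then gives
$$M(d/2)\le M(\ell)^{\log2/\log(d/\ell)}.$$

A disc of radius $d/2$ contains the disc of radius $d/4$ about any point within $d/4$ of its centre. Three circles with radii $d/4,d/2,d$ therefore move the bound to the new centre, at the cost of a square root. A total of $O(1/d)$ moves covers $[-1,1]$. ∎

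Now let $\Phi$ have $K$ terms and weight at most $W$, where $W\ge e^3$. Suppose $\|\Psi-\Phi\|_{L^2(X)}\le\varepsilon$ with $0<\varepsilon\le1$, and put $u=\log(W/\varepsilon)\ge3$. By homogeneity we may assume $\|\alpha^k\|_\delta=1$ and $\sum_k\|g_k\|_\delta\le W$.

**Step 1: a curve through an orbit.** Choose $r^0\in X$ with $\Psi(r^0)\ne0$. Since $X$ is connected and invariant, some path $\gamma:[-1,1]\to X$ visits the points $\tau r^0$, $\tau\in G$, at distinct interior times $t_\tau$. Uniform approximation followed by interpolation lets us take $\gamma$ polynomial.

Let $e_\tau$ be the Lagrange polynomials for these times, and set
$$\gamma_y(t)=\gamma(t)+\sum_{\tau\in G}e_\tau(t)\,\tau y,\qquad y\in\mathbb R^{3N}.$$
Then $\gamma_y(t_\tau)=\tau(r^0+y)$. For small fixed $\kappa,d>0$ and all $|y|\le\kappa$,
$$\gamma_y([-1,1])\subset X,\qquad\gamma_y(U)\subset X_\delta,\qquad|\Psi(r^0+y)|\ge c.$$

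The affine map $y\mapsto\gamma_y(t)$ has determinant one at $t=t_{\rm id}$. Its determinant is therefore at least $\frac12$ on a fixed interval $I$ around that time. Changing variables gives
$$\int_{|y|\le\kappa}\int_I|(\Psi-\Phi)(\gamma_y(t))|^2\,dt\,dy\le2|I|\varepsilon^2.$$
Fix $y$ with $\|(\Psi-\Phi)\circ\gamma_y\|_{L^2(I)}\le C\varepsilon$.

**Step 2: freezing the sorts.** The components of $\alpha^k\circ\gamma_y$ are holomorphic and bounded by one on $U$. By Bernstein's approximation theorem, there are real polynomials $p_i^k$ of degree at most $Cu$ that approximate them within $\varepsilon/W$ on $[-1,1]$.

The differences $p_i^k-p_j^k$ that are not identically zero have at most $CKu$ roots in total. So there is an interval $I'\subset I$ of length $\ell=c/(Ku)\le d/4$ on which each vector $p^k$ is weakly sorted by a fixed permutation $\pi_k$. Let $F$ be the corresponding branch.

On $I'$ we have $S(p^k)=P_{\pi_k}(p^k)$. Both $S$ and $P_{\pi_k}$ are Lipschitz on $[-2,2]^N$, so $|(\Phi-F)\circ\gamma_y|\le C\varepsilon$ on $I'$.

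**Step 3: propagation.** Put $f=(\Psi-F)\circ\gamma_y/(C_1W)$, where $C_1=2^N+\|\Psi\|_\delta$. Then $|f|\le1$ on $U$, and $\|f\|_{L^2(I')}\le Ce^{-u}$.

Let $s=\sup_{I'}|f|$. Cauchy's estimate gives $|f'|\le1/d$ on $[-1,1]$. Hence $|f|\ge s/2$ on a subinterval of $I'$ of length at least $s\ell/2$, and
$$s^3\ell\le Ce^{-2u}.\tag{5}$$

On the other hand, Proposition 1 gives
$$\frac1{|G|}\sum_{\tau\in G}\operatorname{sgn}(\tau)f(t_\tau)=\frac{\Psi(r^0+y)}{C_1W},$$
so $\sup_{[-1,1]}|f|\ge c/W$. Combining this with (5) and the lemma yields
$$u\le C\log(Ku)\log W.$$

For $v=u/\log W\ge1$, this reads $v\le C\log(K\log W)+C\log v$. It follows that $v\le C'\log(K\log W)$. Since $\log(1/\varepsilon)\le u$, the proof is complete. ∎

### A.3 Proof of Theorem 3(b)

We use the kinks of the sortlet to build splines of high degree. Write $q_+=\max(q,0)$.

**Step 1: truncated powers.** By (2), replacing $a$ by $qa$ multiplies $R_0$ by $\lambda(q)$ and $R_1$ by $|q|\lambda(q)$. One of these two factors equals $q^\nu\operatorname{sgn}q$, with $\nu\in\{N_\uparrow-1,N_\uparrow\}$. Call the corresponding function $R$. Then
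$$q_+^\nu R(a,b)=\tfrac12\big[R(qa,b)+q^\nu R(a,b)\big].$$

Put $R^v(r)=R(v\cdot r_1,\dots,v\cdot r_N)$, for $v\in\mathbb R^3$ small enough that all arguments are bounded by one on $X_\delta$. Let $g$ and $q$ be real invariant polynomials with $\|q\|_\delta\le1$. By Proposition 2, on $X$,
$$g\,q_+^\nu R^v\ \text{ is an expansion with at most 12 terms and weight at most }C\|g\|_\delta.\tag{6}$$

**Step 2: invariant coordinates.** Let $p:\mathbb R^{3N}\to\mathbb R^m$ list generators of the algebra of invariant polynomials, together with a nonzero constant. Scale it so that $|p|\le\frac12$ on $X_\delta$.

The map $p$ separates orbits. It is also an immersion on $\Omega$. Indeed, $G$ acts freely there, so Hermite interpolation on an orbit, followed by averaging, gives an invariant polynomial with any prescribed differential at a given point.

For $r^0\in\overline X$, choose $v$ so that the numbers $v\cdot r_i^0$ are distinct. Because $N_\downarrow\ge2$, the function $R^v$ is analytic and nonzero near $r^0$. Composing $\Psi/R^v$ with a local analytic left inverse of $p$ gives an analytic $h$ with
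$$\Psi=h(p)\,R^v$$
near $r^0$. By antisymmetry, this holds near the whole orbit. By compactness, it holds for all $r\in\overline X$ with $p(r)$ in a small ball $O$ about $p(r^0)$.

Shrink $O$ so that $h$ is analytic near $\overline O$ and $0\notin\overline O$. Choose finitely many such triples $(O_j,h_j,v_j)$ whose half-radius balls cover $p(\overline X)$.

Fix an integer $n\ge2\nu$. By [18, Theorem 1.4.2], there are cutoffs $\chi_j\in C_c^\infty(O_j)$, equal to one on the half-radius balls, with $|\partial^\beta\chi_j|\le(Cn)^{|\beta|}$ for $|\beta|\le n+m+2$. Set $f_j=h_j\chi_j\prod_{i<j}(1-\chi_i)$. Then
$$\Psi=\sum_jf_j(p)\,R^{v_j}\quad\text{on }X.$$
Leibniz's rule and Cauchy's estimates give $|\partial^\beta f_j|\le C(Cn)^{|\beta|}$ in the same range of $\beta$. All constants are independent of $n$.

**Step 3: an integral representation.** Write $f_j(y)=\int\hat f_j(\xi)e^{i\xi\cdot y}d\xi$. Integration by parts gives
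$$\int|\xi|^{n+1}|\hat f_j(\xi)|\,d\xi\le(Cn)^{n+m+2}\le C_2^{\,n}\,n!.$$
For $|s|\le\frac12$, the function $e^{i\omega s}$ minus its degree-$n$ Taylor polynomial at $0$ equals
$$\frac{(i\omega)^{n+1}}{n!}\int_0^{1/2}\Big[e^{i\omega t}(s-t)_+^n+(-1)^{n+1}e^{-i\omega t}(-s-t)_+^n\Big]dt.$$

Insert $\omega=|\xi|$ and $s=\xi\cdot y/|\xi|$, and integrate against $\hat f_j$. The polynomial parts add up to the Taylor polynomial of $f_j$ at $0$, which vanishes. Taking real parts gives
$$f_j(y)=\int(\theta\cdot y-t)_+^n\,d\mu_j(\theta,t),\qquad|y|\le\tfrac12.$$
Here $\mu_j$ is a signed measure on $\mathbb S^{m-1}\times[0,\frac12]$ of total variation at most $C^n$.

**Step 4: discretization.** Each $(\theta,t)$ defines an invariant polynomial $q'=\theta\cdot p-t$ with $\|q'\|_\delta\le1$. For $0<\eta<1$, partition the parameter space into at most $C\eta^{-m}$ cells, each with a representative $q$ such that $\|q'-q\|_\delta\le\eta$ throughout the cell. On $X$,
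$$\Big|(q')_+^n-q_+^\nu\sum_{i=\nu}^n\binom niq^{i-\nu}(q'-q)^{n-i}\Big|\le2^{n+1}\eta^{n-\nu}.\tag{7}$$
To check this, suppose first that $q\le0$. Then the second term vanishes and $(q')_+\le\eta$. If $q>0$, the second term differs from $(q')^n$ by at most $2^n\eta^{n-\nu}$, and $(q')^n$ differs from $(q')_+^n$ by at most $\eta^n$.

Integrate the second term of (7) over a cell against $\mu_j$. The result is $g\,q_+^\nu$, where $g$ is an invariant polynomial with $\|g\|_\delta\le2^n|\mu_j|(\text{cell})$. Multiply by $R^{v_j}$, and sum over the cells and over $j$. By (6), for some constant $C_3>1$, we obtain an expansion with

* at most $C_3\eta^{-m}$ terms,
* weight at most $C_3^{\,n}$,
* $L^2(X)$ error at most $C_3^{\,n}\eta^{n-\nu}\le(C_3\sqrt\eta)^n$.

Take $n=\lfloor\log W/\log C_3\rfloor$ and $\eta=(C_3/K)^{1/m}$. For $W\ge W_0$ and $K\ge K_0$, the error is at most
$$K^{-n/(4m)}\le K^{-c\log W}.$$
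Enlarging $W_0$ so that $\log W_0\ge K_0$ gives the last assertion of Theorem 3. ∎
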